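# A One-Identity Proof of the Consensus Constraints for Decentralized Performance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Colla and Hendrickx that replaces consensus steps with an unknown network matrix by linear matrix inequalities. Once the centering is absorbed into the network matrix, the three inequalities state that two matrices $A$, $B$ and their product are positive semidefinite. For $A$ and $B$ this is the spectral assumption, and for $AB$ it follows from the identity $A(A+B)B=ABA+BAB$. The proof uses no eigenvector basis, norm bound or Cauchy–Schwarz inequality. It covers every spectral range and every dimension of the local variables.

## I. Introduction

This paper aims to reduce the proof of the Consensus Constraints theorem of [1] to a single matrix identity.

In decentralized optimization, $N$ agents minimize the average of their private functions by alternating local computations with consensus steps

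$$y_i^k=\sum_{j=1}^N w_{ij}x_j^k,\qquad i=1,\dots,N,\quad k=1,\dots,K, \tag{1}$$

where $x_i^k,y_i^k\in\mathbb R^d$ are held by agent $i$ and $W=[w_{ij}]$ is the communication matrix. One usually wants guarantees that hold for every $W$ with a given range of eigenvalues. Colla and Hendrickx [1] made such guarantees computable by deriving from (1) convex constraints in which $W$ no longer appears. That theorem is their main result, and their spectral bounds for decentralized gradient descent rest on it.

Our contribution is a simpler proof of the full theorem, given in Section III. The earlier proofs are already elementary, so the gain lies in the number of steps and in the tools required. Section IV, which the proof does not need, shows that the same point of view yields the known converse in a few lines.

## II. The PEP approach and earlier proofs

A performance estimation problem (PEP) searches for the instance on which an algorithm performs worst [5], [6]. It becomes a semidefinite program when its objective and constraints can be written in terms of function values and of the Gram matrix $G$ of the vectors involved. Here we only need to know that $G$ lists all scalar products among the $x_i^k$ and $y_i^k$.

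**Definition 1 (Gram-representable [6], [1]).** A constraint on these vectors is *LMI Gram-representable* if it is equivalent to finitely many linear constraints and linear matrix inequalities (LMIs) on $G$.

We write $S\succeq0$ when $S$ is symmetric and $z^TSz\ge0$ for all $z$. By definition, this property is preserved by sums and by congruences $S\mapsto Z^TSZ$. Our proof uses one textbook fact.

> **(F)** A real symmetric matrix with no negative eigenvalue is positive semidefinite.

Indeed, a minimizer of $z^TSz$ on the unit sphere is an eigenvector by the Lagrange condition, and the minimum is its eigenvalue.

We know of two earlier routes to the theorem. The first is that of [1], extended to $d\ge1$ in [2]. It expands an arbitrary combination of the centered inputs in an orthonormal eigenvector basis of $W$, and checks each inequality in these coordinates.

The second follows Bousselmi, Hendrickx and Glineur [3, Theorems 3.1 and 3.3], who treat general symmetric matrices. They shift the spectral range to center it at zero, apply a bound on the largest singular value, and shift back, using symmetry to cancel the cross terms. This gives the quadratic constraint (4) below. The two-sided constraint (3) takes a further argument, such as the Cauchy–Schwarz step of [2, Proposition 2].

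The identity that replaces these arguments is classical. In the form $T-T^2=T^2(I-T)+T(I-T)^2$, it is one step of the iterative proof, usually attributed to F. Riesz, that commuting positive operators have a positive product; see [7, Theorem 9.3-1]. Our observation is that this one step suffices for the consensus constraints.

## III. Constraints on consensus steps for PEP

### A. One-dimensional local variables

Fix $\lambda^-\le\lambda^+$ in $[-1,1]$ and let $\mathbf 1=[1\dots1]^T$. The class $\mathcal W(\lambda^-,\lambda^+)$ consists of the real symmetric $N\times N$ matrices with $W\mathbf 1=\mathbf 1$ whose other eigenvalues $\lambda_2,\dots,\lambda_N$ lie in $[\lambda^-,\lambda^+]$. These are the eigenvalues of $W$ on the invariant subspace $\mathbf 1^\perp$. The entries of $W$ may be negative.

For $d=1$, we collect the variables in $X=[x_i^k]$ and $Y=[y_i^k]$, both in $\mathbb R^{N\times K}$, so that (1) reads $Y=WX$. With the orthogonal projector $P=I-\frac1N\mathbf 1\mathbf 1^T$, their average and centered parts are

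$$\bar X=\tfrac1NX^T\mathbf 1,\qquad \bar Y=\tfrac1NY^T\mathbf 1,\qquad X_\perp=PX,\qquad Y_\perp=PY.$$

**Theorem 1 (Consensus Constraints [1]).** *Let $W\in\mathcal W(\lambda^-,\lambda^+)$, $X\in\mathbb R^{N\times K}$ and $Y=WX$. Then:*

*(i) Both $X^TY$ and $X_\perp^TY_\perp$ are symmetric.*

*(ii) There holds*

$$\bar X=\bar Y, \tag{2}$$

$$\lambda^-X_\perp^TX_\perp\preceq X_\perp^TY_\perp\preceq\lambda^+X_\perp^TX_\perp, \tag{3}$$

$$(Y_\perp-\lambda^-X_\perp)^T(Y_\perp-\lambda^+X_\perp)\preceq0. \tag{4}$$

*(iii) Each of (2), (3) and (4) is LMI Gram-representable.*

*Proof.* From $W\mathbf 1=\mathbf 1$ and $\mathbf 1^TW=\mathbf 1^T$ we get (2) and $PW=WP$. Hence $X^TY=X^TWX$ and $X_\perp^TY_\perp=X^TPWX$ are symmetric, which is (i).

Consider the commuting symmetric matrices

$$A=P(W-\lambda^-I),\qquad B=P(\lambda^+I-W).$$

Since $AX=Y_\perp-\lambda^-X_\perp$ and $BX=\lambda^+X_\perp-Y_\perp$, constraints (3) and (4) read

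$$X^TAX\succeq0,\qquad X^TBX\succeq0,\qquad X^TABX\succeq0. \tag{5}$$

Both $A$ and $B$ vanish on $\mathbf 1$, and their eigenvalues on $\mathbf 1^\perp$ are $\lambda_i-\lambda^-\ge0$ and $\lambda^+-\lambda_i\ge0$. So $A,B\succeq0$ by (F). As $A+B=(\lambda^+-\lambda^-)P$ and $AP=A$, we have

$$\boxed{(\lambda^+-\lambda^-)\,AB=A(A+B)B=ABA+BAB\succeq0.} \tag{6}$$

Thus $AB\succeq0$, including when $\lambda^+=\lambda^-$, since $A+B=0$ then forces $A=0$. This proves (5), and hence (ii).

For (iii), constraint (2) is equivalent to $\|\sum_i(x_i^k-y_i^k)\|^2=0$ for every $k$, which is linear in $G$. The entries

$$[X_\perp^TY_\perp]_{kl}=\sum_{i,j}P_{ij}\langle x_i^k,y_j^l\rangle \tag{7}$$

are linear in $G$, and likewise those of $X_\perp^TX_\perp$ and $Y_\perp^TY_\perp$. So (3) and (4) are LMIs in $G$. ∎

The table compares the steps of the three proofs of (3) and (4).

| | Eigenvector basis [1], [2] | Shift [3], with [2, Prop. 2] | This paper |
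|---|---|---|---|
| Spectral input | Orthonormal diagonalization | Norm of a symmetric matrix equals its spectral radius | Fact (F) |
| Constraint (3) | Expand the data and bound each term | Shift, apply Cauchy–Schwarz, shift back | $A,B\succeq0$ |
| Constraint (4) | Substitute again and bound each term | Shift, bound the norm, cancel cross terms | Identity (6) |

Our only spectral input is that $A,B\succeq0$. No proof can do with less, because this is exactly constraint (3) for $X=I$. Constraint (4) then needs no further information about eigenvalues.

### B. Local variables of any dimension

For $d\ge1$, let $X^j,Y^j\in\mathbb R^{N\times K}$ hold the $j$-th coordinates of the local variables. Let $X,Y\in\mathbb R^{Nd\times K}$ be their vertical stacks, with averages and centered parts taken block by block. The following extension is stated in [1] and proved in [2].

**Corollary 1 (Theorem 1 for $d\ge1$).** *If $Y=(I_d\otimes W)X$ with $W\in\mathcal W(\lambda^-,\lambda^+)$, then conclusions (i)–(iii) hold.*

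*Proof.* Theorem 1 applies to each pair $Y^j=WX^j$, which gives (2). Every $K\times K$ matrix in (i), (3) and (4) is the sum over $j$ of the corresponding matrices for $(X^j,Y^j)$, and sums preserve symmetry and semidefiniteness. The proof of (iii), including (7), holds as written for vectors in $\mathbb R^d$. ∎

## IV. Recovering the matrix: The converse

The constraints are known to be sufficient for the existence of a suitable symmetric matrix of size $Nd$, which for $d>1$ need not have the form $I_d\otimes W$; see [4, Section 2.2]. That result builds on [3], where an interpolating matrix is constructed for a particular factorization of the Gram matrix and then rotated onto the data.

One can instead recover a valid $A$ directly from $AX$ and $X^TAX$. The formula below is the finite-dimensional Krein–von Neumann extension [8], [9], also familiar from positive semidefinite solutions of linear matrix equations [10]. We write $\Pi=I_d\otimes P$, and $H^\dagger$ for the pseudo-inverse of $H$.

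**Proposition 1 (Sufficiency [3], [4]).** *Let $X,Y\in\mathbb R^{Nd\times K}$ satisfy (2) and (4), with $X_\perp^TY_\perp$ symmetric. Define*

$$U=Y_\perp-\lambda^-X_\perp,\qquad H=X_\perp^TU,\qquad \hat A=UH^\dagger U^T,\qquad M=(I-\Pi)+\lambda^-\Pi+\hat A.$$

*Then $M$ is symmetric and $Y=MX$. Moreover, $M$ is the identity on $\ker\Pi$, and its eigenvalues on the range of $\Pi$ lie in $[\lambda^-,\lambda^+]$. In particular, $M\in\mathcal W(\lambda^-,\lambda^+)$ when $d=1$.*

*Proof.* The matrix $H$ is symmetric, hence so are $\hat A$ and $M$. With $\delta=\lambda^+-\lambda^-$, constraint (4) reads $U^TU\preceq\delta H$. So $\ker H\subseteq\ker U$, that is, $UH^\dagger H=U$. Since $U=\Pi U$, we also have $U^TX=H$. Therefore

$$\hat AX=U,\qquad \hat A^2=UH^\dagger(U^TU)H^\dagger U^T\preceq\delta\,UH^\dagger HH^\dagger U^T=\delta\hat A.$$

The first relation and (2) give $MX=(I-\Pi)Y+Y_\perp=Y$. By the second, each eigenvalue $\mu$ of $\hat A$ satisfies $\mu^2\le\delta\mu$, and so lies in $[0,\delta]$. The remaining claims follow from $\hat A=\Pi\hat A\Pi$. ∎

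## V. Conclusion

The matrix inequalities of [1] are congruences of $A\succeq0$, $B\succeq0$ and $AB\succeq0$. The first two express the spectral assumption, and identity (6) gives the third. This proves the Consensus Constraints theorem in every dimension and for every spectral range, including $\lambda^-=\lambda^+$ and $\lambda^\pm=\pm1$. Reconstructing $A$ from the data gives the converse.
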